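# A Short Proof for Bootstrap Selection Confidence Sets

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof of Beran's theorem on the asymptotic coverage probability and geometric loss of shrink bootstrap confidence balls for a Gaussian mean. The setting is his. Candidate selections are unions of a bounded number of intervals, the signal energy has a continuous limit, and the limiting risk has a unique minimizer. The variance estimator is either an independent chi-squared variable or is formed from first differences when the signal varies slowly. For a fixed selection, the limit law of loss minus estimated risk depends on only three numbers. One moment generating function therefore yields both the sampling limit and the bootstrap limit, and Kolmogorov's maximal inequality accounts for the data-based selection. We correct two misprints and make explicit a continuity property of the signal energy on which the original proof relies. An example shows that the theorem fails without that property.

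*Key words and phrases.* Coverage probability, geometric loss, maximal inequality, quadratic form.

## 1. Introduction

When a signal has as many unknown components as there are observations, one often estimates the risk of several biased estimators and adopts the one that looks best. A confidence ball around the result requires an approximation to the distribution of its loss minus its estimated risk. The difficulty is that the same data choose the estimator and assess it.

Beran (1996a) solved this problem for variable-selection in the model

$$X_n=\xi_n+E_n,\qquad E_n\sim N(0,\sigma_n^2I_n), \tag{1.1}$$

with $\xi_n\in R^n$ and $\sigma_n^2$ unknown. His main result, Theorem 3.3, gives the limiting coverage probability and geometric loss of a ball whose radius comes from a shrink bootstrap. The proof starts from a functional central limit theorem for a pair of set-indexed processes, with tightness taken from LeCam (1983) or Alexander and Pyke (1986). A martingale central limit theorem handles the variance estimator jointly with these processes. A limiting measure is then found for the bootstrap signal, and the process argument is repeated under that measure. The last step is referred to a companion paper, Beran (1996b).

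Later work addresses other classes of estimators. Beran and Dümbgen (1998) treat convex classes of linear estimators under a uniform entropy condition. Rohde and Dümbgen (2008) control estimated risks of nested models through exponential inequalities and capacity bounds. Bellec and Zhang (2021) obtain confidence regions from a second order Stein formula for weakly differentiable estimators, which excludes hard selection.

The proof below uses no limit theorem for processes or martingales and no limiting measure for the bootstrap signal. Once the selection is fixed, loss minus estimated risk is essentially a quadratic polynomial in Gaussian variables. Its limit law depends only on the noise variance, the fraction of components kept, and the energy of the components discarded. Since nothing else about the signal matters, one calculation serves for the data and for the bootstrap. It remains only to replace the selected set by the best set, which a maximal inequality does.

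The tools are classical. The blocking in Lemma 1 is the usual device for proving tightness, as in Billingsley (1968). The moment generating function in Lemma 2 is standard and appears, for instance, in Rohde and Dümbgen (2008, Proposition 5). The decompositions (4.1)–(4.3) and the consistency argument are from Beran (1996a), and the principle that a bootstrap signal must have the right length is in Beran (1995). Our contribution is to show that these suffice.

Section 2 describes the selection estimator. Section 3 states the confidence set theorems and explains the corrections. Section 4 contains all proofs. Theorems are numbered as in Beran (1996a), and references to his formulas follow the manuscript of 29 November 1994.

## 2. Selection by Bootstrap Risk

For $A\subset[0,1]$, let $\sum_A$ denote summation over the indices $1\le i\le n$ with $i/(n+1)\in A$. We drop the subscript $n$ from components of vectors. The candidate estimator $\hat\xi_n(A)$ keeps $X_i$ at these indices and is zero elsewhere. Its loss is $L_n(A)=n^{-1}|\hat\xi_n(A)-\xi_n|^2$. Put

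$$\mu_n(A)=n^{-1}\sum_A1,\qquad \nu_n(A)=n^{-1}\sum_A\xi_i^2,\qquad \hat\lambda_n(A)=n^{-1}\sum_AX_i^2. \tag{2.1}$$

Given a variance estimator $\hat\sigma_n^2$, the naive bootstrap, $C_p$, and shrink bootstrap risk estimators are

$$\begin{aligned}
\hat R_N(A)&=\hat\sigma_n^2\mu_n(A)+\hat\lambda_n(A^c),\\
\hat R_C(A)&=\hat\sigma_n^2\mu_n(A)+\hat\lambda_n(A^c)-\hat\sigma_n^2\mu_n(A^c),\\
\hat R_B(A)&=\hat\sigma_n^2\mu_n(A)+[\hat\lambda_n(A^c)-\hat\sigma_n^2\mu_n(A^c)]_+.
\end{aligned}\tag{2.2}$$

Fix $m$, and let $\mathcal S(m)$ consist of the unions of $m$ closed, possibly degenerate, subintervals of $[0,1]$. Give it the pseudo-distance $d(A,A')=\mu(A\triangle A')$, where $\mu$ is Lebesgue measure. The selection $\hat A$ is any measurable minimizer of $\hat R_B$ over a class $\mathcal A\subset\mathcal S(m)$. Write $\|\cdot\|_{\mathcal A}$ for the supremum norm over this class.

**C1.** The class $\mathcal A$ is $d$-compact and contains $[0,1]$. For some $\sigma^2\in(0,\infty)$ and some bounded, non-negative, $d$-continuous $\nu$ on $\mathcal A$,

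$$\sigma_n^2\to\sigma^2,\qquad \|\nu_n-\nu\|_{\mathcal A}\to0. \tag{2.3}$$

**C2.** $\hat\sigma_n^2\to\sigma^2$ in probability.

With $\nu(A^c)=\nu([0,1])-\nu(A)$, the limiting risk is

$$\rho(A)=\sigma^2\mu(A)+\nu(A^c). \tag{2.4}$$

Uniqueness of a minimizer of $\rho$ is always meant up to $d$-distance zero.

**Theorem 2.1** *Under C1 and C2, the following limits hold in probability. Uniformly over $\mathcal A$,*

$$\hat R_N(A)\to\sigma^2+\nu(A^c),\qquad L_n(A),\ \hat R_B(A),\ \hat R_C(A)\to\rho(A). \tag{2.5}$$

*Moreover,*

$$L_n(\hat A),\ \hat R_B(\hat A),\ \hat R_C(\hat A)\to\min_{\mathcal A}\rho. \tag{2.6}$$

*If $A_0$ is the unique minimizer of $\rho$, then $d(\hat A,A_0)\to0$.*

## 3. Shrink Bootstrap Confidence Sets

Two variance estimators are allowed. The index $j\in\{1,2\}$ records which one is in use.

**D1.** The estimator is that of Rice (1984),

$$\hat\sigma_n^2=[2(n-1)]^{-1}\sum_{i=2}^n(X_i-X_{i-1})^2, \tag{3.1}$$

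and the signal satisfies

$$\Delta_n=\sum_{i=2}^n(\xi_i-\xi_{i-1})^2=o(n^{1/2}). \tag{3.2}$$

**D2.** The estimator $\hat\sigma_n^2$ is independent of $X_n$, and $b_n\hat\sigma_n^2/\sigma_n^2$ is chi-squared with $b_n$ degrees of freedom, where $b_n/n\to b\in(0,\infty)$.

One aspect of C1 must be made explicit. Beran takes $\nu$ to be a measure and uses its limiting values on intersections of candidate sets, in his (4.2). Suppose the convergence and continuity in C1 are understood to hold on those intersections. Then the identity $\nu_n(A\triangle A_0)=\nu_n(A)+\nu_n(A_0)-2\nu_n(A\cap A_0)$ gives

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup\{\nu_n(A\triangle A_0):A\in\mathcal A,\ d(A,A_0)\le\delta\}=0. \tag{3.3}$$

We need only this consequence, and we list it separately wherever it is used. The remarks after Theorem 3.3 show that no case covered by the original proof is lost.

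The confidence set is based on the root

$$D_n(A)=n^{1/2}[L_n(A)-\hat R_C(A)]. \tag{3.4}$$

For $p\in[0,1]$ and $u\ge0$, define

$$\tau_j^2(\sigma^2,p,u)=2\sigma^4+\gamma_j\sigma^4(2p-1)^2+4\sigma^2u,\qquad \gamma_1=-1,\quad\gamma_2=2/b. \tag{3.5}$$

Let $H_j$ be the distribution function of $N(0,\tau_j^2(\sigma^2,\mu(A_0),\nu(A_0^c)))$. Its variance is at least $\sigma^4>0$.

**Theorem 3.1** *Assume C1 and Dj. If $\rho$ has a unique minimizer $A_0$ and (3.3) holds, then $D_n(\hat A)\Rightarrow H_j$.*

The bootstrap signal $\tilde\xi_n$ has components

$$\tilde\xi_i=\begin{cases}X_i,& i/(n+1)\in\hat A,\\ \hat s^{1/2}X_i,&\text{otherwise,}\end{cases}\qquad
\hat s=[1-\hat\sigma_n^2\mu_n(\hat A^c)/\hat\lambda_n(\hat A^c)]_+, \tag{3.6}$$

with $\hat s=0$ if the denominator vanishes. Given the data, draw $E_n^*\sim N(0,\hat\sigma_n^2I_n)$ and set $X_n^*=\tilde\xi_n+E_n^*$. For $j=1$, compute $\sigma_n^{*2}$ by applying (3.1) to $E_n^*$. For $j=2$, draw $\sigma_n^{*2}$ from the law of $\hat\sigma_n^2\chi^2_{b_n}/b_n$, independently of $E_n^*$.

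Now recompute $D_n(\hat A)$ with $(\tilde\xi_n,X_n^*,\sigma_n^{*2})$ in place of $(\xi_n,X_n,\hat\sigma_n^2)$, holding $\hat A$ fixed. Let $\hat H_n$ be the conditional distribution function of the result.

**Theorem 3.2** *Assume C1 and Dj. If $\rho$ has a unique minimizer $A_0$, then $\sup_x|\hat H_n(x)-H_j(x)|\to0$ in probability.*

For $0<\alpha<1$, let $C_n$ be the closed ball with center $\hat\xi_n(\hat A)$ and radius

$$\hat d_n=[n\hat R_C(\hat A)+n^{1/2}\hat H_n^{-1}(\alpha)]_+^{1/2}. \tag{3.7}$$

Its geometric loss is

$$GL_n=n^{-1/2}\sup_{t\in C_n}|t-\xi_n|=L_n(\hat A)^{1/2}+n^{-1/2}\hat d_n. \tag{3.8}$$

**Theorem 3.3** *Assume C1 and Dj. Suppose that $\rho$ has a unique minimizer $A_0$ and that (3.3) holds. Then*

$$\liminf_{n\to\infty}P(\xi_n\in C_n)\ge\alpha,\qquad GL_n\to2\rho^{1/2}(A_0)\ \text{ in probability}. \tag{3.9}$$

*If $\rho(A_0)>0$, or if $\xi_n\ne0$ for all large $n$, then*

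$$\lim_{n\to\infty}P(\xi_n\in C_n)=\alpha. \tag{3.10}$$

*Remarks.* When $\rho(A_0)=0$, Beran asserts only the lower bound on coverage. The additional conclusions for that case come from the same proof.

Property (3.3) follows from (2.3) when $\mathcal A=\mathcal S(m)$. Indeed, $A\triangle A_0$ is then covered by $4m$ closed intervals of length at most $\delta$. Each belongs to $\mathcal A$ and lies within $\delta$ of $\{0\}$, where $\nu$ vanishes. It also follows when $\mathcal A$ is nested, because then $\nu_n(A\triangle A_0)=|\nu_n(A)-\nu_n(A_0)|$.

For a general class, (3.3) is implied by the conclusion of Beran's Lemma 1. That lemma makes $n^{-1/2}\sum_A\xi_iE_i$ asymptotically equicontinuous, and the increment of this process from $A_0$ to $A$ is normal with variance $\sigma_n^2\nu_n(A\triangle A_0)$. Thus (3.3) holds whenever his proof applies. If C1 is read as concerning only the members of $\mathcal A$ and (3.3) is dropped, Theorem 3.3 is false for both values of $j$. Section 4 ends with an example.

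Two misprints have been corrected. His (3.8) has $\gamma_1=+1$. The sign can be checked at $A=[0,1]$, where the root is $n^{-1/2}\sum E_iE_{i-1}+o_p(1)$ and has limiting variance $\sigma^4$. His (3.14) adds an extra $\hat\sigma_n^2$ to $\sigma_n^{*2}$, which would make it converge to $2\sigma^2$; the argument at his (4.26) needs the definition given here. We have also stated that $b>0$, as his variance formula requires.

## 4. Proofs

Define

$$W_1(A)=n^{-1/2}\sum_A(E_i^2-\sigma_n^2),\qquad W_2(A)=n^{-1/2}\sum_A\xi_iE_i,\qquad S_n=n^{1/2}(\hat\sigma_n^2-\sigma_n^2),$$

and let $\kappa_n(A)=2\mu_n(A)-1$. Expanding squares gives, for every set $A$,

$$L_n(A)=\sigma_n^2\mu_n(A)+\nu_n(A^c)+n^{-1/2}W_1(A), \tag{4.1}$$

$$\hat\lambda_n(A)=\sigma_n^2\mu_n(A)+\nu_n(A)+n^{-1/2}[W_1(A)+2W_2(A)], \tag{4.2}$$

$$D_n(A)=W_1(A)-W_1(A^c)-2W_2(A^c)-\kappa_n(A)S_n. \tag{4.3}$$

The first lemma deals with the randomness of $\hat A$. It uses Kolmogorov's inequality in the following form: partial sums $U_1,\dots,U_N$ of independent mean zero variables satisfy $P(\max_k|U_k|>x)\le x^{-4}EU_N^4$.

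**Lemma 1** *Let $Y_1,\dots,Y_n$ be independent, with mean zero, variances $v_i$, and $EY_i^4\le15v_i^2$. Write $Y(J)=\sum_{i\in J}Y_i$ and $v(J)=\sum_{i\in J}v_i$, and suppose $\sum_iv_i\le K$. Let $J$ range over the unions of at most $r$ runs of consecutive indices such that $v(J)\le\delta$. Then, for positive $x$ and $\delta$,*

$$P[\max_J|Y(J)|>3rx]\le30K\delta/x^4.$$

*Proof.* An index with $v_i>\delta$ belongs to no such $J$, so we may replace its $Y_i$ by zero. Cut the indices into blocks from left to right, ending a block as soon as its variance exceeds $\delta$. Every block $B$ has $v(B)\le2\delta$.

A run of variance at most $\delta$ meets at most two blocks. Its sum is therefore a signed sum of at most three sums over initial segments of blocks. So if $|Y(J)|>3rx$, some block has an initial sum exceeding $x$ in absolute value. For a given block, this has probability at most

$$x^{-4}EY(B)^4\le15x^{-4}v(B)^2\le30x^{-4}\delta\,v(B).$$

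Add over the blocks. ∎

Let $\mathcal B$ consist of the unions of at most $2m$ subintervals of $[0,1]$. It contains $A$, $A^c$ and $A\setminus A'$ for $A,A'\in\mathcal A$. Counting grid points shows that $|\mu_n-\mu|\le4m/n$ on $\mathcal B$.

Lemma 1 applies to the summands of $W_1$ and of $W_2$, since $E(Z^2-1)^4=15\cdot2^2$ and $EZ^4=3$ for standard normal $Z$. The respective variance measures are $2\sigma_n^4\mu_n$ and $\sigma_n^2\nu_n$. Under C1 their total masses are bounded by a constant $K$. Taking $\delta=K$ and $x$ large gives

$$\sup_{B\in\mathcal B}|W_k(B)|=O_p(1),\qquad k=1,2. \tag{4.4}$$

Taking $x$ fixed and $\delta$ small gives, for any random sets $\hat B_n\in\mathcal B$,

$$\mu_n(\hat B_n)+\nu_n(\hat B_n)=o_p(1)\quad\Longrightarrow\quad W_k(\hat B_n)=o_p(1),\qquad k=1,2. \tag{4.5}$$

The second lemma treats a fixed set. For $j=1$, let $S_n^\circ$ be the value of $S_n$ when (3.1) is applied to $E_n$ instead of $X_n$. Expanding (3.1) shows that, for bounded $\sigma_n^2$,

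$$S_n^\circ=W_1([0,1])-V_n+o_p(1),\qquad V_n=n^{-1/2}\sum_{i=2}^nE_iE_{i-1}. \tag{4.6}$$

For $j=2$, let $S_n^\circ=S_n$. In either case, let $T_n(A)$ be the right side of (4.3) with $S_n^\circ$ in place of $S_n$.

**Lemma 2** *Fix $j$ and $(\sigma^2,p,u)$ with $\sigma^2>0$, $0\le p\le1$, $u\ge0$. Let $H$ be the distribution function of $N(0,\tau_j^2(\sigma^2,p,u))$. For each $\epsilon>0$ there exist $\eta>0$ and $n_0$ such that*

$$\sup_x|P[T_n(A)\le x]-H(x)|\le\epsilon$$

*for all $n\ge n_0$ and all non-random $A$, $\xi_n$, $\sigma_n^2$ for which $(\sigma_n^2,\mu_n(A),\nu_n(A^c))$ is within $\eta$ of $(\sigma^2,p,u)$.*

*Proof.* Weak convergence to a continuous distribution function is uniform. It thus suffices to prove $T_n(A)\Rightarrow H$ along any sequence of such configurations in which $n\to\infty$ and the triple converges to $(\sigma^2,p,u)$.

Consider polynomials $G=Z'QZ-\operatorname{tr}Q+c'Z$, where $Z\sim N(0,I_n)$ and $Q$ is symmetric. Suppose that the operator norm of $Q$ tends to zero and that $\operatorname{Var}G\to\tau^2$. After a rotation, $G=\sum_i[q_i(Z_i^2-1)+c_iZ_i]$ with $\max_i|q_i|\to0$. For fixed $t$ and large $n$,

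$$\begin{aligned}
\log Ee^{tG}&=\sum_i\Big[-tq_i-\tfrac12\log(1-2tq_i)+\frac{t^2c_i^2}{2(1-2tq_i)}\Big]\\
&=(1+o(1))\,\frac{t^2}{2}\sum_i(2q_i^2+c_i^2)\ \to\ \frac{t^2\tau^2}{2}.
\end{aligned}$$

Hence $G\Rightarrow N(0,\tau^2)$, by the continuity theorem for moment generating functions. No condition on the individual $c_i$ is needed.

For $j=2$, the first three terms of (4.3) form such a polynomial. Its matrix is diagonal with entries $\pm n^{-1/2}\sigma_n^2$, and its variance tends to $2\sigma^4+4\sigma^2u$. The chi-squared term $S_n$ is independent of it and converges weakly to $N(0,2\sigma^4/b)$. This gives $\tau_2^2$.

For $j=1$, write $\kappa=\kappa_n(A)$. By (4.6),

$$T_n(A)=(1-\kappa)W_1(A)-(1+\kappa)W_1(A^c)+\kappa V_n-2W_2(A^c)+o_p(1).$$

The four terms form such a polynomial, with a tridiagonal matrix whose entries are $O(n^{-1/2})$. They are uncorrelated, and $\mu_n(A)=(1+\kappa)/2$. Their total variance is therefore

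$$2\sigma_n^4(1-\kappa^2)+\kappa^2\sigma_n^4(1-n^{-1})+4\sigma_n^2\nu_n(A^c),$$

which tends to $\tau_1^2$. ∎

Under D1,

$$S_n-S_n^\circ=\frac{n^{1/2}}{n-1}\Big[\frac{\Delta_n}{2}+\sum_{i=2}^n(\xi_i-\xi_{i-1})(E_i-E_{i-1})\Big].$$

The last sum has mean zero and variance at most $4\sigma_n^2\Delta_n$. Consequently, under C1 and either D1 or D2,

$$S_n=S_n^\circ+o_p(1)=O_p(1). \tag{4.7}$$

In particular, C2 holds.

**Proof of Theorem 2.1.** By (4.1), (4.2) and (4.4), we have $L_n(A)\to\rho(A)$ and $\hat\lambda_n(A^c)\to\sigma^2\mu(A^c)+\nu(A^c)$ in probability, uniformly over $\mathcal A$. Substitution in (2.2) gives (2.5), because $\nu(A^c)\ge0$.

By the definition of $\hat A$,

$$\rho(\hat A)\le\min_{\mathcal A}\rho+2\|\hat R_B-\rho\|_{\mathcal A},$$

and (2.6) follows. If the minimizer $A_0$ is unique, compactness and continuity bound $\rho(A)-\rho(A_0)$ away from zero on $\{A:d(A,A_0)\ge\epsilon\}$. Thus $d(\hat A,A_0)\to0$ in probability. ∎

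**Proof of Theorem 3.1.** Lemma 2 and (4.7) give $D_n(A_0)\Rightarrow H_j$. With $W=W_1+W_2$, identity (4.3) gives

$$D_n(\hat A)-D_n(A_0)=2W(\hat A\setminus A_0)-2W(A_0\setminus\hat A)-2[\mu_n(\hat A)-\mu_n(A_0)]S_n.$$

By Theorem 2.1 and (3.3), both $\mu_n(\hat A\triangle A_0)$ and $\nu_n(\hat A\triangle A_0)$ are $o_p(1)$. The first two terms are then $o_p(1)$ by (4.5), and the third by (4.7). ∎

**Proof of Theorem 3.2.** Given the data, identity (4.3) shows that the bootstrap root is exactly $T_n$ for the set $\hat A$, the signal $\tilde\xi_n$, and the variance $\hat\sigma_n^2$. By (3.6) and (2.2), the three numbers in Lemma 2 are

$$\hat\sigma_n^2,\qquad\mu_n(\hat A),\qquad\hat s\,\hat\lambda_n(\hat A^c)=\hat R_B(\hat A)-\hat\sigma_n^2\mu_n(\hat A).$$

By Theorem 2.1, they converge in probability to $\sigma^2$, $\mu(A_0)$, and $\rho(A_0)-\sigma^2\mu(A_0)=\nu(A_0^c)$. Apply Lemma 2. ∎

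**Proof of Theorem 3.3.** Since $H_j$ is continuous and strictly increasing, Theorem 3.2 implies that $\hat q=\hat H_n^{-1}(\alpha)$ converges in probability to $q=H_j^{-1}(\alpha)$. Theorem 3.1 then yields $P[D_n(\hat A)\le\hat q]\to\alpha$. Because the loss is non-negative, (3.7) gives

$$\{\xi_n\in C_n\}=\{D_n(\hat A)\le\hat q\}\cup\{L_n(\hat A)=0\}. \tag{4.8}$$

This proves the lower bound in (3.9). The limit of $GL_n$ follows from (2.6), (3.7) and (3.8).

If $\rho(A_0)>0$, the last event in (4.8) has probability tending to zero by (2.6). If $\xi_n\ne0$, it has probability zero, since almost surely no $E_i$ vanishes. Either way, (3.10) holds. ∎

**Proof that (3.3) cannot be omitted.** This example plays no part in the preceding proofs. Take $\sigma_n^2=4$. Let $\mathcal A$ consist of $[0,1]$ and the sets

$$A_t=[t,1/2]\cup[1-t,1],\qquad t\in\{0\}\cup\{2^{-l}/\pi:l=0,1,\dots\}.$$

This is a compact subset of $\mathcal S(2)$. Put $k=\lfloor(3n)^{1/3}\rfloor$, $g_i=[k-i]_+$ and $i'=n+1-i$. Define $\xi_i\ge0$ by

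$$\xi_i^2=g_i^2+g_{i'}^2+1\{i\le(n+1)/2\}.$$

Then $n^{-1}\sum g_i^2\to1$ and $\Delta_n=O(k)$, so either variance estimator may be used.

Passing from $A_0$ to $A_t$ exchanges each index $i<t(n+1)$ for $i'$, and $\xi_i^2-\xi_{i'}^2=1$ at these indices. Hence C1 holds, with $\nu$ the restriction to $\mathcal A$ of the measure having density 3 on $[0,1/2]$ and 2 on $(1/2,1]$. We find $\rho(A_t)=3+t$ and $\rho([0,1])=4$, so $A_0$ is the unique minimizer. Theorem 3.2 applies, with $H_j=N(0,48)$.

With probability tending to one, $\hat A\ne[0,1]$ and $\hat R_B=\hat R_C$ at every $A_t$, so that $\hat A$ minimizes $\hat R_C$ among the $A_t$. Also,

$$n[L_n(A_t)-L_n(A_0)]=\sum_{i<t(n+1)}(1+E_{i'}^2-E_i^2).$$

This is a random walk with positive drift, whose minimum is $O_p(1)$. For large $n$, choose an admissible $t_n$ with $k<t_n(n+1)\le2k$. The walk at $t_n$ is $O_p(k)=o_p(n^{1/2})$. It follows that

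$$D_n(\hat A)\ge\max\{D_n(A_0),D_n(A_{t_n})\}-o_p(1).$$

Now apply (4.3) to these two sets. For both, $\kappa_n=O(n^{-1})$. Up to $o_p(1)$, their $W_1$ terms equal the same sum over $2k<i\le n-2k$. The term $W_2(A_0^c)$ involves only the last $k$ errors, and $W_2(A_{t_n}^c)$ only the first $2k$. The pair therefore converges weakly to $(U+U_1,U+U_2)$, where $U\sim N(0,32)$ and $U_1,U_2\sim N(0,16)$ are independent. By (4.8),

$$\limsup_{n\to\infty}P(\xi_n\in C_n)\le P[U+\max(U_1,U_2)\le q]<P[U+U_1\le q]=\alpha.\qquad∎$$

## REFERENCES

Alexander, K.S. and Pyke, R. (1986). A uniform central limit theorem for set-indexed partial-sum processes with finite variance. *Ann. Probab.* **14**, 582-597.

Bellec, P.C. and Zhang, C.-H. (2021). Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**; arXiv:1811.04121.

Beran, R. (1995). Stein confidence sets and the bootstrap. *Statist. Sinica* **5**, 109-127.

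Beran, R. (1996a). Bootstrap variable-selection and confidence sets. *Robust Statistics, Data Analysis, and Computer Intensive Methods* (H. Rieder, ed.). Springer, New York. Manuscript dated 29 November 1994.

Beran, R. (1996b). Confidence sets centered at $C_p$-estimators. *Ann. Inst. Statist. Math.* **48**, 1-15.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826-1856.

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

LeCam, L. (1983). A remark on empirical measures. *Festschrift for Erich Lehmann* (P.J. Bickel, K. Doksum, and J.L. Hodges, eds.), 305-327. Wadsworth, Belmont, California.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**, 1215-1230.

Rohde, A. and Dümbgen, L. (2008). Adaptive confidence sets for the optimal approximating model. arXiv:0802.3276.
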